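# Logarithmic approximation ratios for multi-dimensional vector assignment with a fixed number of sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-dimensional vector assignment problem, $m$ sets of $n$ vectors must be arranged into $n$ tuples, and each tuple pays the cost of its component-wise maximum. Dokka, Crama and Spieksma obtained the approximation ratio $m/2$ for monotone submodular costs. For all monotone subadditive costs, we give a randomized algorithm with ratio $\ln m+O(1)$ and a deterministic algorithm with ratio $8\ln m+7$. Both run in time $n^{O(m)}$, which is polynomial for fixed $m$. Unless NP $\subseteq$ BPP, the logarithm is unavoidable for large fixed $m$: we prove a lower bound of $\ln m-O(\ln\ln m)$ for monotone submodular costs, and of $(\ln m)/13$ for binary vectors with additive costs. When $m$ is part of the input, we obtain the ratio $\varepsilon m+O_\varepsilon(1)$ in polynomial time for every fixed $\varepsilon>0$, again for monotone subadditive costs. For monotone submodular costs, we also improve on $m/2$ for each $m\ge3$.

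**Key words.** multi-dimensional assignment; approximation threshold; linear programming; submodularity; wafer-to-wafer integration

**AMS subject classifications.** 90C27, 68W25, 68Q17

## 1. Introduction

### 1.1. Problem statement

An instance of the *multi-dimensional vector assignment problem* MVA-$m$ consists of multisets $V_1,\dots,V_m$, each holding $n$ vectors of $\mathbb Z_+^p$, and a cost function $c:\mathbb Z_+^p\to\mathbb R_+$. Equal vectors are treated as different objects. A *tuple* is an element $a=(a_1,\dots,a_m)$ of $V=V_1\times\dots\times V_m$. Its cost is $c(a)=c(a_1\vee\dots\vee a_m)$, where $\vee$ is the component-wise maximum.

A *feasible assignment* is a collection of $n$ tuples that uses each vector once. We seek one of least total cost, and denote this cost by OPT. The problem is *binary* if all vectors are 0–1. Binary MVA-$m$ with the *additive* cost $c(u)=\sum_\ell u_\ell$ is the *wafer-to-wafer integration problem* WWI-$m$.

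We study how the best polynomial-time approximation ratio grows with $m$.

### 1.2. Wafer-to-wafer integration and related work

In the application described by Reda, Smith and Smith [14], a vector records the defective dies of a wafer. A tuple is a stack of wafers, and its cost counts the defective chips in the stack.

Dokka et al. [8] gave a $4/3$-approximation for WWI-3. Dokka, Crama and Spieksma [9] analyzed hub and sequential heuristics for general $m$. They proved the ratio $m-1$ for monotone subadditive costs, $m/2$ for monotone submodular costs, and

$$1+\sum_{j=3}^m\frac{j-2}{2j-3}=\frac m2-\frac14\ln m+O(1)\tag{1.1}$$

for additive costs. They also showed that WWI-3 is APX-hard. To our knowledge, these are the best published upper and lower bounds for fixed $m$.

Bougeret, Duvillié and Giroudeau [5] considered fixed $n$ and unbounded $m$. Assuming the Unique Games Conjecture, they excluded every ratio below $n$ for WWI, and hence every absolute constant ratio. A proof of that conjecture has since been announced [12], but we do not use it. Parameterized algorithms appear in [6].

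Several earlier ideas enter our proofs. Sampling from a linear program for logarithmically many rounds, and treating the remainder crudely, is the method of Bansal, Caprara and Sviridenko [4] for covering problems. The additional difficulty here is that exactly $n$ tuples must be formed. We overcome it with matchings in the random graphs studied by Frieze and Melsted [11].

Our reductions start from a version of Feige's set cover construction [10], with constant parameters as in Trevisan [17]. We realize it by lines over a finite field, using a transference argument of the kind developed by Conlon and Gowers [7]. A related encoding of hypergraphs by lines through marked points is used in [15] to exclude constant ratios for hitting lines in the plane. Our hard submodular function is a form of the matroid construction of Balcan and Harvey [3].

### 1.3. Contents of the paper

Section 2 presents the relaxation, the heuristics and the results. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 lists remaining questions.

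## 2. Formulation, cost functions, heuristics and results

### 2.1. The linear relaxation

We relax the formulation of [9, 14] to

$$\mathrm{LP}=\min\Big\{\sum_{a\in V}c(a)x_a:\ \sum_{a:\,a_i=v}x_a=1\ \ (1\le i\le m,\ v\in V_i),\quad x\ge0\Big\}.$$

Fix an optimal $x$. A *random tuple* takes the value $a$ with probability $x_a/n$. Its expected cost is $\mathrm{LP}/n$, and its $i$th component is uniform on $V_i$.

### 2.2. Assumptions on the cost function

The function $c$ is

- *monotone* if $u\le v$ implies $c(u)\le c(v)$;
- *subadditive* if $c(u\vee v)\le c(u)+c(v)$ for all $u,v$;
- *submodular* if $c(u\vee v)+c(u\wedge v)\le c(u)+c(v)$ for all $u,v$, where $\wedge$ is the component-wise minimum.

Since $c\ge0$, submodularity implies subadditivity. Write $c(V_i)=\sum_{v\in V_i}c(v)$. For monotone $c$,

$$c(V_i)\le\mathrm{LP}\le\mathrm{OPT}.\tag{2.1}$$

We access $c$ through an oracle that returns rational values of polynomial length. The time bound $n^{O(m)}$ omits factors polynomial in the input length. The ratio of a randomized algorithm refers to its expected cost.

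### 2.3. Heuristics

We build the assignment in $n$ *slots*. Each heuristic first makes a sequence of *offers* $(j,a)$, where $j$ is a slot and $a$ is a tuple. For each $i$, let $G_i$ be the bipartite graph between the slots and $V_i$ that has an edge $ja_i$ for every offer $(j,a)$.

To *complete* the offers, take a maximum matching in each $G_i$. Put every matched vector of $V_i$ in its slot, and put the unmatched vectors in the remaining slots, one per slot. This produces a feasible assignment.

**Algorithm 1** (sampling heuristic $H^{samp}$). Let $K=\max\{20,\lceil\ln m\rceil\}$. Offer $K$ random tuples to each slot, all independent. Complete the offers.

The deterministic heuristic uses a potential. For a bipartite graph $G$, put

$$\Phi(G)=\min_{y\ge0}\sum_{w}\bigl(1-y(w)\bigr)^2,$$

where $y$ ranges over edge weightings, $w$ ranges over all nodes, and $y(w)$ is the total weight at $w$. This convex quadratic program is solvable in polynomial time.

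Let $W_i$ consist of the $\lfloor n/2\rfloor$ most expensive vectors of $V_i$. We maintain a matching $M_i$ in $G_i$, initially empty. On an offer $(j,a)$, the edge $ja_i$ enters $M_i$ if $a_i\in W_i$ and both of its ends are still free in $M_i$. Let $\Gamma_i$ be the total cost of the vectors of $W_i$ that $M_i$ misses, and set

$$\Psi=\sum_{i=1}^m\Big(\Gamma_i+\frac{2m\,c(V_i)}n\,\Phi(G_i)\Big).$$

**Algorithm 2** (balancing heuristic $H^{bal}$). Let $T=n\lceil8\ln m+1\rceil$. For $r=1,\dots,T$, make the offer $(j,a)$ that minimizes $c(a)+(1-\frac1{4n})^{T-r}\Psi$, where $\Psi$ is evaluated after the offer. Complete the offers, using maximum matchings obtained from the $M_i$ by augmenting paths.

The third heuristic is intended for small $m$. It calls the heaviest-hub heuristic of [9], which matches a set of largest total cost optimally with each other set and joins these matchings into tuples.

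**Algorithm 3** (anchored heuristic $H^{anc}$). Renumber so that $c(V_1)$ is largest, and identify the slots with $V_1$. Independently for each slot $u$, offer one tuple $a$ with $a_1=u$, chosen with probability $x_a$. Complete the offers. Return the cheaper of this assignment and the heaviest-hub assignment.

### 2.4. Overview of results

Our main result replaces the linear ratios of [9] by a logarithmic one, and does not need submodularity.

**Theorem 2.1.** *If $c$ is monotone and subadditive, then $H^{samp}$ runs in time $n^{O(m)}$ and has expected cost at most $(\max\{20,\lceil\ln m\rceil\}+2)\,\mathrm{LP}$.*

**Theorem 2.2.** *If $c$ is monotone and subadditive, then the deterministic heuristic $H^{bal}$ runs in time $n^{O(m)}$ and has cost at most $(8\ln m+7)\,\mathrm{LP}$.*

The heuristics of [9] remain polynomial when $m$ is part of the input. In that setting we gain an arbitrarily large constant factor as $m$ grows.

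**Corollary 2.3.** *For every fixed $k$, MVA with monotone subadditive costs has a deterministic polynomial-time algorithm with ratio $\lceil m/k\rceil(8\ln k+7)$, even when $m$ is part of the input. In particular, the ratio $\varepsilon m+O_\varepsilon(1)$ is attainable for every fixed $\varepsilon>0$.*

These bounds overtake $m/2$ only for fairly large $m$. The next one covers the small values.

**Theorem 2.4.** *If $c$ is monotone and submodular and $m\ge3$, then a deterministic version of $H^{anc}$ runs in time $n^{O(m)}$ and has ratio*

$$\rho_m=1+\frac{(m-1)(m-2)}{m-1+e(m-2)}.$$

*This is below $m/2$ for all $m\ge3$, and below (1.1) for all $m\ge4$.*

| $m$ | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| [9], submodular | 1.50 | 2.00 | 2.50 | 5.00 |
| [9], additive | 1.33 | 1.73 | 2.16 | 4.46 |
| $\rho_m$ | 1.42 | 1.71 | 1.99 | 3.34 |

We do not improve the ratio $4/3$ for additive costs with $m=3$.

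The last two results show that, unless NP $\subseteq$ BPP, Theorem 2.1 has the best leading term for submodular costs and the best order of growth for WWI-$m$.

**Theorem 2.5.** *Assume NP $\not\subseteq$ BPP. There is a constant $C'$ such that, for every sufficiently large fixed $m$, no randomized polynomial-time algorithm has ratio $\ln m-C'\ln\ln m$ for binary MVA-$m$ with monotone submodular costs. The cost function is part of the input and can be evaluated in polynomial time.*

**Theorem 2.6.** *Assume NP $\not\subseteq$ BPP. For every sufficiently large fixed $m$, no randomized polynomial-time algorithm has ratio $(\ln m)/13$ for WWI-$m$.*

## 3. Proofs of approximation ratios

Throughout this section, $c$ is monotone and subadditive. We write $z_+=\max\{z,0\}$, and $N(W)$ for the neighborhood of a node set $W$.

### 3.1. Subadditive costs: the sampling heuristic

**Lemma 3.1.** *A completed assignment costs at most the total cost of the offered tuples plus the total cost of the unmatched vectors.*

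*Proof.* Each vector placed in slot $j$ is unmatched or belongs to a tuple offered to $j$. Apply monotonicity and subadditivity in each slot, and sum. ∎

**Lemma 3.2.** *Let $K\ge20$. Join each of $n$ slots to $K$ independent uniform choices among $n$ vectors. For any fixed vector $v$, the probability that some maximum matching misses $v$ is at most $2e^{-K}$.*

*Proof.* Suppose that a maximum matching misses $v$. Let $W$ be the set of vectors reachable from $v$ by alternating paths, and let $w=|W|$. The matching pairs $N(W)$ with $W\setminus\{v\}$, so $|N(W)|=w-1$. Each slot in $N(W)$ has two neighbors in $W$, namely its mate and the vector from which it is first reached. Also $w<n$, because every slot has a neighbor. We bound the probability that such a set $W$ exists.

Suppose first that $w\le n/2$, and put $r=w-1$. The probability is at most

$$\binom{n-1}r\binom nr\Big(\frac{K^2w^2}{2n^2}\Big)^r\Big(1-\frac wn\Big)^{K(n-r)}\le\Big(\frac{w^r}{r!}\Big)^2\Big(\frac{K^2}2\Big)^re^{-K(1+r/2)}.$$

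Now $w^r/r!=\prod_{i=1}^r(1+1/i)^i\le e^r$, and $e^2K^2e^{-K/2}/2<1/10$. So this bound is at most $10^{-r}e^{-K}$, and these terms sum to at most $\frac{10}9e^{-K}$.

Suppose next that $w>n/2$, and put $u=n-w\ge1$. Then $u+1$ slots make all their choices among $u$ vectors. This has probability at most

$$\binom nu\binom n{u+1}\Big(\frac un\Big)^{K(u+1)}\le\Big(e^2\Big(\frac un\Big)^{K-2}\Big)^{u+1}\le(30\cdot2^{-K})^{u+1}.$$

These terms sum to at most $901\cdot4^{-K}\le\frac12e^{-K}$. ∎

*Proof of Theorem 2.1.* The offers have expected total cost $K\cdot\mathrm{LP}$. Each $G_i$ is distributed as in Lemma 3.2. By linearity of expectation and (2.1), the unmatched vectors have expected cost at most

$$2e^{-K}\sum_ic(V_i)\le2me^{-K}\,\mathrm{LP}\le2\,\mathrm{LP}.$$

Lemma 3.1 gives the bound. The running time is that of a linear program with $n^m$ variables and $m$ bipartite matching problems. ∎

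### 3.2. Subadditive costs: the balancing heuristic

**Lemma 3.3.** *Let $G$ be a bipartite graph on $n$ slots and $n$ vectors.*

1. *A maximum matching misses at most $\sqrt{2n\Phi(G)}$ vectors.*
2. *If the slot $j$ and the vector $v$ are uniform and independent, then $\mathbb E\,\Phi(G+jv)\le(1-\frac1{4n})\Phi(G)$.*

*Proof.* Let $y$ attain $\Phi(G)$. Every set $W$ of vectors satisfies $\sum_{v\in W}y(v)\le\sum_{j\in N(W)}y(j)$. Hence

$$|W|-|N(W)|\le\sum_{v\in W}(1-y(v))-\sum_{j\in N(W)}(1-y(j))\le\sqrt{2n\Phi(G)}$$

by Cauchy–Schwarz. The deficiency form of Hall's theorem gives part 1.

For part 2, define *levels* $\lambda_v=1-y(v)$ for vectors and $\mu_j=y(j)-1$ for slots. Raising the weight of $jv$ by $s$ changes the objective by $-2s(\lambda_v-\mu_j)+2s^2$. Therefore

$$\Phi(G+jv)\le\Phi(G)-\tfrac12(\lambda_v-\mu_j)_+^2,\tag{3.1}$$

and every edge of positive weight joins two nodes of equal level.

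Let $\alpha_\lambda$ and $\beta_\lambda$ count the vectors and the slots of level $\lambda$. Counting the weight at that level from both sides gives $\alpha_\lambda(1-\lambda)=\beta_\lambda(1+\lambda)$. Thus all levels lie in $[-1,1]$. Moreover $\alpha_\lambda=\gamma_\lambda(1+\lambda)$ and $\beta_\lambda=\gamma_\lambda(1-\lambda)$, where $\gamma_\lambda=(\alpha_\lambda+\beta_\lambda)/2$. It follows that $\alpha_\lambda\beta_\mu\ge\alpha_\mu\beta_\lambda$ whenever $\lambda>\mu$. Using also $\sum_v\lambda_v=-\sum_j\mu_j$, we get

$$\sum_{v,j}(\lambda_v-\mu_j)_+^2\ge\frac12\sum_{v,j}(\lambda_v-\mu_j)^2=\frac n2\Phi(G)+\Big(\sum_v\lambda_v\Big)^2\ge\frac n2\Phi(G).$$

Now average (3.1) over the $n^2$ pairs. ∎

*Proof of Theorem 2.2.* At any stage, consider offering a random tuple to an independent uniform slot. At least half of the slots are free in $M_i$, so $\Gamma_i$ drops by at least $\Gamma_i/(2n)$ in expectation. Together with Lemma 3.3, this shows that the expected new value of $\Psi$ is at most $(1-\frac1{4n})\Psi$. The offer has expected cost $\mathrm{LP}/n$.

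Let $\Psi_r$ be the potential after $r$ offers. By the choice made in Algorithm 2, the quantity

$$(\text{cost of the first }r\text{ offers})+\big(1-\tfrac1{4n}\big)^{T-r}\Psi_r$$

grows by at most $\mathrm{LP}/n$ in each step. Initially $\Phi(G_i)=2n$, so $\Psi_0\le(1+4m)\sum_ic(V_i)\le5m^2\,\mathrm{LP}$. Consequently

$$(\text{cost of all offers})+\Psi_T\le(8\ln m+2+5e^{-1/4})\,\mathrm{LP}\le(8\ln m+6)\,\mathrm{LP}.$$

Augmentation keeps matched vectors matched, and each vector of $V_i\setminus W_i$ costs at most $2c(V_i)/n$. By Lemma 3.3, the unmatched vectors of $V_i$ therefore cost at most

$$\Gamma_i+2c(V_i)\sqrt{2\Phi(G_i)/n}\le\Gamma_i+c(V_i)\Big(\frac1m+\frac{2m\Phi(G_i)}n\Big).$$

The sum over $i$ is at most $\Psi_T+\mathrm{LP}$, and Lemma 3.1 gives the bound. Each step examines $n^{m+1}$ offers. ∎

*Proof of Corollary 2.3.* Split the sets into $\lceil m/k\rceil$ groups of at most $k$ sets, and run $H^{bal}$ on each group. By monotonicity, each group has optimum at most OPT. Join the resulting assignments slot by slot and use subadditivity. ∎

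### 3.3. Submodular costs: the anchored heuristic

*Proof of Theorem 2.4.* The offers have expected total cost LP. Each slot has degree one in $G_i$, so a vector is unmatched exactly when it occurs in no offer. This never happens in $V_1$.

For $i\ge2$ and $v\in V_i$, let $x_{uv}$ be the total $x$-weight of the tuples containing both $u\in V_1$ and $v$. Then $\sum_ux_{uv}=1$, so $v$ is unmatched with probability $\prod_u(1-x_{uv})\le1/e$. The upper bound in Lemma 3.1 thus has expectation at most

$$\mathrm{OPT}+\frac{m-1}e\,c(V_1).\tag{3.2}$$

The same product formula gives its conditional expectation after some offers have been fixed. Fixing the offers one at a time, we obtain cost at most (3.2) deterministically.

For the hub assignment we argue as in [9, Lemma 3.3]. If $w\ge a_1$, then submodularity and monotonicity give $c(w\vee a_i)-c(w)\le c(a_1\vee a_i)-c(a_1)$. Telescoping yields

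$$c(a)\le\sum_{i=2}^mc(a_1\vee a_i)-(m-2)c(a_1).$$

Each of the $m-1$ optimal matchings costs at most OPT. Hence the hub assignment costs at most

$$(m-1)\,\mathrm{OPT}-(m-2)\,c(V_1).\tag{3.3}$$

The average of (3.2) and (3.3) with weights proportional to $e(m-2)$ and $m-1$ equals $\rho_m\mathrm{OPT}$.

Finally, $(\rho_m-1)/(m-2)$ is at most $1/(1+e/2)<1/2$ for $m\ge3$, and at most $1/(1+2e/3)<11/30$ for $m\ge4$. For $m\ge4$, the $m-2$ summands in (1.1) have average at least $11/30$. ∎

## 4. MVA-$m$ and WWI-$m$ are hard to approximate

We start from a hitting set problem and realize it by lines over a finite field. Both lower bounds then follow by attaching vectors to these lines. In this section $K\ge5$ is a fixed integer.

### 4.1. A hitting set problem

A *Label Cover* instance consists of a bipartite graph with sides $A,B$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{ab}:\Sigma\to\Sigma'$ for every edge $ab$. A labeling of $A$ by $\Sigma$ and of $B$ by $\Sigma'$ satisfies $ab$ if $\pi_{ab}$ maps the label of $a$ to that of $b$. The *value* is the largest fraction of edges that one labeling satisfies.

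We use the following consequence of the PCP theorem [1, 2] and parallel repetition [13]; see [10] for the regular form. There is a constant $\gamma$ such that, for each fixed $\eta\in(0,1/2]$, SAT reduces in polynomial time to biregular instances with alphabets of size at most $\eta^{-\gamma}$. The value is 1 if the formula is satisfiable and at most $\eta$ otherwise.

**Lemma 4.1.** *There are an integer $D\le K^{O(1)}$ and a polynomial-time reduction from SAT with the following output: an integer $n_0$, a set $S$ with $n_0\le|S|\le Dn_0$, and an explicit distribution on sets $H\subseteq S$ of size at most $D$. Moreover:*

1. *$\Pr[s\in H]\le1/n_0$ for every $s\in S$.*
2. *If the formula is satisfiable, some set of $n_0$ elements meets every $H$ in the support.*
3. *Otherwise $\Pr[H\cap J=\emptyset]\ge e^{-K-4}$ for every $J\subseteq S$ with $|J|\le Kn_0$.*

*Proof.* Take $\eta=1/(8K^9)$, $D=K\lfloor\eta^{-\gamma}\rfloor$, $S=A\times\Sigma$ and $n_0=|A|$. Choose a uniform $b\in B$, independent uniform neighbors $a_1,\dots,a_K$ of $b$, and a uniform map $\chi:\Sigma'\to\{1,\dots,K\}$. Set

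$$H=\{(a_i,\sigma):\ 1\le i\le K,\ \chi(\pi_{a_ib}(\sigma))=i\}.$$

Each $a_i$ is uniform on $A$, which gives part 1. Given a labeling $\sigma$ that satisfies every edge, $H$ contains $(a_i,\sigma_{a_i})$ for $i=\chi(\sigma_b)$. This gives part 2.

For part 3, let $L(a)=\{\sigma:(a,\sigma)\in J\}$. Call $(b,a_1,\dots,a_K)$ *good* if all $|L(a_i)|\le2K^3$ and the $K$ sets $\pi_{a_ib}(L(a_i))$ are pairwise disjoint. By Markov's inequality, the first condition fails with probability at most $1/(2K)$.

Under any labeling of $A$, two independent neighbors of a random $b$ have equal projections with probability at most $\eta$. Indeed, this probability is the expected fraction of satisfied edges when each $b$ copies the projection of a random neighbor.

Now label each $a$ uniformly from $L(a)$, or arbitrarily if $L(a)$ is empty. If two lists of size at most $2K^3$ have intersecting projections, the chosen labels have equal projections with probability at least $1/(4K^6)$. So the first condition holds and the second fails with probability at most $K^2\cdot4K^6\eta=1/(2K)$. Thus $\Pr[\text{good}]\ge1-1/K$.

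For a good choice, $H$ misses $J$ with probability at least $(1-1/K)^{\sum_i|L(a_i)|}$ over $\chi$. Conditioned on goodness, the exponent has mean at most $K^3/(K-1)$. Jensen's inequality and $1-1/K\ge e^{-1/(K-1)}$ give

$$\Pr[H\cap J=\emptyset]\ge(1-1/K)\,e^{-K^3/(K-1)^2}\ge e^{-K-4}.\qquad∎$$

### 4.2. Lines through sparse random sets

Fix a prime $q>D$ and an integer $g\ge2$. Taking disjoint copies of the Label Cover instance, we may assume that $|S|$ is large. Here and in Subsection 4.3, asymptotic notation refers to $|S|\to\infty$, with $K,D,q,g$ and the later parameter $\Delta$ fixed.

Put $\delta=|S|^{-2}$. Let $d$ be least such that $N=q^d\ge\delta^{-100D^2g}$, and let $\Omega=\mathbb F_q^d$. Note that $N$ is polynomial in $|S|$. Independently give each point of $\Omega$ at most one *mark* from $S$, each mark having probability $\delta$. Let $P_s$ be the set of points marked $s$. For $|H|\le D$ and functions $u_s:\Omega\to\mathbb R_+$, define

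$$\Lambda_H\bigl((u_s)\bigr)=\mathbb E_{x,y,\tau}\prod_{s\in H}u_s(x+\tau_sy),$$

where $x,y\in\Omega$ and the injection $\tau:H\to\mathbb F_q$ are uniform and independent.

**Lemma 4.2.** *With probability $1-o(1)$, all sets $P_s$ have size $(1\pm\delta)\delta N$, and the following holds uniformly over all $H\subseteq S$ with $|H|\le D$ and all $Y_s\subseteq P_s$. With $\alpha_s=\min\{1,|Y_s|/(\delta N)\}$,*

$$\Lambda_H\bigl((\delta^{-1}1_{Y_s})\bigr)\ge\prod_{s\in H}\alpha_s-\frac D{\sqrt q}-\frac{D^2}q-o(1).$$

*Proof.* Call a function *admissible* if it equals $1_Y$ or $\delta^{-1}1_Y$ for some $Y\subseteq\Omega$. Given $s\in H$ and admissible $u_{s'}$ for $s'\ne s$, we have $\Lambda_H=\mathbb E_z\,u_s(z)\varphi(z)$, where

$$\varphi(z)=\mathbb E_{y,\tau}\prod_{s'\ne s}u_{s'}\bigl(z+(\tau_{s'}-\tau_s)y\bigr).$$

Let $\mathcal F$ be the family of all such $\varphi$. It does not depend on the marks. Its members take values in $[0,M]$, where $M=\delta^{-D}\le N^{1/(100D)}$.

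*Step 1: a small family approximates $\mathcal F$.* Let $\varepsilon=N^{-1/(4D)}$. Independently for every pair $(s',z)$, replace $u_{s'}(z)$ by $u_{s'}(z)/\varepsilon$ with probability $\varepsilon$, and by 0 otherwise. The resulting function $\varphi'$ satisfies $\mathbb E\varphi'(z)=\varphi(z)$.

The terms of $\varphi'(z)$ indexed by $(y,\tau)$ and $(y',\tau')$ are independent unless $(\tau_{s'}-\tau_s)y=(\tau'_{s'}-\tau'_s)y'$ for some $s'\ne s$. This happens for at most a fraction $D/N$ of the pairs. Every term is at most $M\varepsilon^{-D}$, so $\operatorname{Var}\varphi'(z)\le DM^2N^{-1/2}$. By Markov's inequality, some outcome retains at most $3D\varepsilon N$ nonzero values and satisfies

$$\mathbb E_z|\varphi(z)-\varphi'(z)|\le3\sqrt D\,MN^{-1/4}=o(\delta).$$

Truncating $\varphi'$ at $M$ preserves this bound. The function $\varphi'$ is determined by $|H|$, the scale factors and the retained positions. So the truncated functions form a family $\mathcal F_0$ with

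$$|\mathcal F_0|\le D2^D(DN+1)^{3D\varepsilon N}=\exp\bigl(O(N^{1-1/(4D)}\log N)\bigr).$$

*Step 2: the marks sample these functions accurately.* Put $\nu_s=\delta^{-1}1_{P_s}$. For a fixed $w:\Omega\to[0,M]$, Hoeffding's inequality gives

$$\Pr\bigl[\,|\mathbb E_z(\nu_s-1)w|>\delta\,\bigr]\le2\exp(-2N\delta^4/M^2)\le2\exp\bigl(-N^{1-6/(100D)}\bigr).$$

Take a union bound over all $s$, over $w=1$, and over $w=(\theta-\varphi_0)_+$ with $\varphi_0\in\mathcal F_0$ and $\theta\in\delta\mathbb Z\cap[0,M]$. With probability $1-o(1)$, none of these deviations occurs. The case $w=1$ gives the sizes of the $P_s$. Rounding $\theta$, and using Step 1 together with $\nu_s\le1/\delta$, we obtain uniformly

$$\mathbb E_z\,\nu_s(\theta-\varphi)_+\le\mathbb E_z(\theta-\varphi)_++o(1)\qquad(s\in S,\ \varphi\in\mathcal F,\ 0\le\theta\le M).\tag{4.1}$$

*Step 3: passing to dense sets.* Given $\varphi\in\mathcal F$ and $Y_s\subseteq P_s$, let $Y'_s$ consist of $\lfloor\alpha_sN\rfloor$ points with the smallest values of $\varphi$. Choose $\theta\in[0,M]$ with $\varphi\le\theta$ on $Y'_s$ and $\varphi\ge\theta$ elsewhere. By (4.1) and $\varphi\ge\theta-(\theta-\varphi)_+$,

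$$\mathbb E_z\,\delta^{-1}1_{Y_s}\varphi\ge\theta\frac{|Y'_s|}N-\mathbb E_z(\theta-\varphi)_+-o(1)=\mathbb E_z\,1_{Y'_s}\varphi-o(1).$$

We may therefore replace the arguments $\delta^{-1}1_{Y_s}$ of $\Lambda_H$, one after another, by indicators of sets $Y'_s$ of density $\alpha_s-O(1/N)$. All arguments remain admissible, and $\Lambda_H$ increases by at most $o(1)$.

*Step 4: the dense count.* Replacing the injection $\tau$ by a uniform map changes $\Lambda_H((1_{Y'_s}))$ by at most $D^2/q$. The result is $\mathbb E_{x,y}\prod_sA_s(x,y)$, where $A_s(x,y)$ is the fraction of $\xi\in\mathbb F_q$ with $x+\xi y\in Y'_s$. The $q$ points $x+\xi y$ are uniform and pairwise independent. Hence $A_s$ has mean $|Y'_s|/N$ and variance at most $1/q$. Replacing each $A_s$ by its mean changes the expectation by at most $D/\sqrt q$ in total. ∎

### 4.3. Hard families of lines

**Lemma 4.3.** *There is an absolute constant $C$ with the following property. Let $Q=K^Ce^K$, and fix a prime $q\ge Q^2$ and integers $\Delta\ge Q$ and $g\ge2$. A randomized polynomial-time reduction from SAT produces a number $t>0$ and a set $U$ of pairwise nonparallel affine lines in a space $\mathbb F_q^d$ of polynomial size. With probability at least $0.9$:*

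1. *The lines come colored with at most $K^C\Delta$ colors, and intersecting lines have different colors.*
2. *The point–line incidence graph has no cycle containing at most $g$ lines.*
3. *If the formula is satisfiable, some set of at most $t$ points meets every line.*
4. *Otherwise every set of at most $(K-2)t$ points misses at least $\Delta t/Q$ lines.*

*Proof.* Put $\beta=e^{-K-4}/(4K)$. Choose $C$ so that $D\le K^C$ and $Q\ge1000KD/\beta$ for all $K\ge5$. Apply Lemma 4.1 and mark $\Omega$ as above. Set

$$t_0=\delta Nn_0,\qquad t=(1+1/K)t_0,\qquad R=\Delta t_0/10.$$

Observe that $R=o(N)$.

An *item* is a quadruple $\omega=(H,x,y,\tau)$ with $y\ne0$. Let $\pi(\omega)\le N^{-2}$ be its probability when $H$ is drawn as in Lemma 4.1 and $x,y,\tau$ are drawn as in $\Lambda_H$. The line of the item is $x+\mathbb F_qy$, and its *designated points* are $x+\tau_sy$ for $s\in H$. The item is *aligned* if $x+\tau_sy\in P_s$ for all $s\in H$.

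Select each aligned item independently with probability $R\pi(\omega)\delta^{-|H|}$, which is less than 1. Averaged over the marks, $\omega$ is selected with probability $R\pi(\omega)$.

*Deletions.* Delete every selected item that belongs to one of the following configurations of selected items.

(a) *Two items whose lines are distinct and intersecting or parallel, and that have no common designated point.* The two alignments are independent, so both items are selected with probability $R^2\pi(\omega)\pi(\omega')$. The intersecting or parallel pairs have $\pi\times\pi$-measure at most $2q^2/N$. The expected number of these configurations is thus at most $2q^2R^2/N=o(t_0)$.

(b) *A set of $\Delta+1$ items with distinct lines and a common designated point $z$.* Condition on $z\in P_s$. The items that designate $z$ for $s$ have total measure at most $1/(n_0N)$. Each is selected with conditional probability $R\pi(\omega)/\delta$. These events are independent for distinct lines, which share only $z$. The expected number of configurations is at most

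$$\delta N|S|\,\frac{(\Delta/10)^{\Delta+1}}{(\Delta+1)!}\le Dt_0\,3^{-\Delta-1}.$$

Since $\Delta\ge1000D$, they contain at most $t_0/100$ items in expectation.

(c) *A cycle: $r$ distinct items and $r$ distinct points $z_1,\dots,z_r$, with $2\le r\le g$, such that the $i$th line contains $z_i$ and $z_{i+1}$, indices taken modulo $r$.* This includes two items with the same line. The items whose line contains two given points have measure at most $q^2/N^2$. So the expected number of cycles is at most

$$\sum_{r=2}^gN^r\bigl(R\delta^{-D}q^2/N^2\bigr)^r=O(\delta^{-Dg})=o(t_0).$$

By Markov's inequality, at most $t_0$ items are deleted with probability at least $0.95$. Let $U$ consist of the remaining lines. All steps take polynomial time.

*Parts 1–3.* The lines of $U$ are distinct and nonparallel, and part 2 holds. Two of them can meet only at a point designated by both. Each line therefore meets at most $D(\Delta-1)$ others, and greedy coloring gives part 1.

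Assume the conclusions of Lemma 4.2. For part 3, take the points whose marks lie in the hitting set of Lemma 4.1. There are at most $(1+\delta)t_0\le t$ of them.

*Part 4.* Let the formula be unsatisfiable, and let $|X|\le(K-2)t\le(K-1)t_0$. Put $Y_s=P_s\setminus X$, and define $\alpha_s$ as in Lemma 4.2. Then

$$\sum_s(1-\alpha_s)\le\frac{|X|}{\delta N}+\delta|S|\le(K-\tfrac12)n_0.$$

Form $J\subseteq S$ by including each $s$ independently with probability $1-\alpha_s$. By Markov's inequality, $|J|\le Kn_0$ with probability at least $1/(2K)$. Lemma 4.1 yields

$$\mathbb E_H\prod_{s\in H}\alpha_s=\Pr[H\cap J=\emptyset]\ge2\beta.$$

Given the marks, count the selected items with no designated point in $X$. This count is a sum of independent indicators. Its mean is at least

$$R\Big(\mathbb E_H\Lambda_H\bigl((\delta^{-1}1_{Y_s})\bigr)-\frac{\delta^{-D}}N\Big)\ge R\Big(2\beta-\frac{2D}Q-o(1)\Big)\ge\beta R,$$

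where the subtracted term accounts for $y=0$. By Chernoff's bound, the count is below $\beta R/2$ with probability at most $e^{-\beta R/8}\le e^{-12KDt_0}$. The count depends only on the marked points of $X$, and at most $2Dt_0$ points are marked. With probability $1-o(1)$, it is therefore at least $\beta R/2$ for all such $X$ simultaneously.

At most $t_0$ of the counted items are deleted. A point that lies on a line of $U$ without being designated by it lies on no other line of $U$. Hence $X$ misses at least

$$\beta R/2-t_0-|X|\ge50KD\frac\Delta Qt_0-Kt_0\ge\frac\Delta Qt$$

lines. ∎

### 4.4. From lines to vectors

In both reductions we take $\Delta=\lfloor m/K^C\rfloor$ and $g=2m$, and attach a binary vector to each line of $U$. The set $V_i$ contains the vectors of the lines of color $i$, padded with zero vectors to size $n=\max\{1,|U|\}$.

Every feasible assignment partitions $U$ into *classes* of at most $m$ lines. If the formula is satisfiable, parts 1 and 3 of Lemma 4.3 give a feasible assignment with at most $t$ nonempty classes, each consisting of lines through a common point.

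It suffices to exhibit a *gap* $\kappa$: a known $z_0>0$ such that $\mathrm{OPT}\le z_0$ for satisfiable formulas and $\mathrm{OPT}\ge\kappa z_0$ otherwise. In the first case, an algorithm with ratio $\kappa-1$ finds a cost below $\kappa z_0$ with probability at least $1/\kappa$. Repeating it would place SAT in BPP.

*Proof of Theorem 2.5.* Let $K$ be largest with $m\ge2K^{C+2}Q$. Then $K=\ln m-O(\ln\ln m)$ and $\Delta\ge K^2Q$. Fix any prime $q\ge Q^2$.

Let $U_z$ be the set of lines of $U$ through $z$, and let $U(J)=\bigcup_{z\in J}U_z$ for a point set $J$. For $T\subseteq U$, define

$$F(T,J)=|T\cup U(J)|-\sum_{z\in J}(|U_z|-K),\qquad f(T)=\min\Big\{m,\ \min_{|J|\le2m}F(T,J)\Big\}.$$

For $|J|\le2m$, the incidence graph between $J$ and $U(J)$ is a forest. Thus $\sum_{z\in J}|U_z|\le|U(J)|+|J|$, and

$$F(T,J)\ge|T\setminus U(J)|+(K-1)|J|.\tag{4.2}$$

The function $f$ is nonnegative and monotone, with $f(\emptyset)=0$. For fixed $m$ it can be evaluated in polynomial time.

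We check submodularity for two sets $T,T'$. If $f(T)=m$ or $f(T')=m$, it follows from monotonicity and $f\le m$. Otherwise, by (4.2), the minimizers $J,J'$ each have at most $m$ points. Both $J\cup J'$ and $J\cap J'$ are then allowed in the minimum. Writing $Z=T\cup U(J)$ and $Z'=T'\cup U(J')$, we have

$$(T\cup T')\cup U(J\cup J')=Z\cup Z',\qquad(T\cap T')\cup U(J\cap J')\subseteq Z\cap Z'.$$

Hence $F(T\cup T',J\cup J')+F(T\cap T',J\cap J')\le F(T,J)+F(T',J')$, as required.

Attach to each line its unit vector in $\mathbb Z^U$, and let $c(u)=f(\operatorname{supp}u)$. This cost is monotone and submodular. If $T\subseteq U_z$, then $f(T)\le F(T,\{z\})=K$. So $\mathrm{OPT}\le Kt$ for a satisfiable formula.

Now let the formula be unsatisfiable, and consider any feasible assignment. Each class $T$ has $F(T,\emptyset)=|T|\le m$, so $f(T)=F(T,J_T)$ for some allowed $J_T$. Let $X$ be the union of the sets $J_T$. By (4.2) and part 4 of Lemma 4.3, the cost is at least

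$$|U\setminus U(X)|+(K-1)|X|\ge\min\{\Delta/Q,\ (K-1)(K-2)\}\,t\ge(K-3)Kt.$$

This gives the gap $K-3=\ln m-O(\ln\ln m)$. ∎

For WWI-$m$, the coordinates are the $p=q^{d+1}$ affine functions $h:\mathbb F_q^d\to\mathbb F_q$. The vector of a line has a 1 in coordinate $h$ exactly when $h$ vanishes on that line. After division by $p$, the additive cost of a class $T$ is

$$f(T)=\Pr_h[h\text{ vanishes on some line of }T].$$

**Lemma 4.4.** *If $T\subseteq U$, $|T|\le m$ and $f(T)<1/3$, then some set of at most $4qf(T)$ points meets all but at most $3q^2f(T)$ lines of $T$.*

*Proof.* Choose a maximal $T'\subseteq T$ such that every point $z$ lies on $r_z\le q$ lines of $T'$. By maximality, the set $J=\{z:r_z=q\}$ meets every line of $T\setminus T'$.

The incidence graph of $T'$ is a forest, so $\sum_z(r_z-1)_+\le|T'|$. It follows that $|J|\le|T'|/(q-1)$, and that $T'$ has at most $q|T'|$ ordered pairs of distinct intersecting lines.

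Let $Z$ count the lines of $T'$ on which $h$ vanishes, and let $\mu=\mathbb EZ=|T'|/q^2$. The function $h$ vanishes on two intersecting lines with probability $q^{-3}$. It vanishes on two disjoint lines of $U$ with probability $q^{-4}$, because they are not parallel. Thus $\mathbb EZ^2\le2\mu+\mu^2$, and Cauchy–Schwarz gives

$$f(T)\ge\Pr[Z>0]\ge\frac\mu{2+\mu}.$$

Since $f(T)<1/3$, we get $\mu<1$ and hence $\mu\le3f(T)$. Therefore $|T'|\le3q^2f(T)$ and $|J|\le4qf(T)$. ∎

*Proof of Theorem 2.6.* Let $K$ be largest with $m\ge8K^{C+1}Q^3$, so that $K=\frac13\ln m-O(\ln\ln m)$. Choose a prime $q\in[Q^2,2Q^2]$. For large $m$ we have $Q\ge4K^{C+1}$. Both $Km/q$ and $Kq$ are then at most $m/(4K^CQ)$, whence

$$K(m/q+q)\le\Delta/Q.\tag{4.3}$$

If all lines of $T$ contain $z$, then $f(T)\le\Pr[h(z)=0]=1/q$. So the normalized optimum is at most $t/q$ for a satisfiable formula.

Let the formula be unsatisfiable, and put $\kappa=(K-2)/4$. Suppose that some assignment has normalized cost at most $\kappa t/q$. At most $3\kappa t/q$ of its classes have $f(T)\ge1/3$, and these contain at most $3\kappa mt/q$ lines. Apply Lemma 4.4 to all other classes and unite the resulting point sets. We obtain at most $4\kappa t=(K-2)t$ points. By (4.3), they miss at most

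$$3\kappa(m/q+q)\,t<\Delta t/Q$$

lines of $U$. This contradicts part 4 of Lemma 4.3.

The gap is therefore $\kappa=\frac1{12}\ln m-O(\ln\ln m)$, and $\kappa-1\ge(\ln m)/13$ for large $m$. ∎

## 5. Conclusions

Unless NP $\subseteq$ BPP, the best ratio that a randomized polynomial-time algorithm can achieve for fixed $m$ is $(1+o(1))\ln m$ for monotone submodular or monotone subadditive costs, and $\Theta(\log m)$ for WWI-$m$. Three questions remain.

1. What is the leading constant for WWI-$m$? Our bounds place it between $1/13$ and $1$.
2. Can the ratio $\ln m+O(1)$ be attained deterministically?
3. Does WWI-3 admit a ratio below $4/3$?

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[2] S. Arora and S. Safra, *Probabilistic checking of proofs: a new characterization of NP*, J. ACM, 45 (1998), pp. 70–122.

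[3] M.-F. Balcan and N.J.A. Harvey, *Submodular functions: learnability, structure, and optimization*, arXiv:1008.2159.

[4] N. Bansal, A. Caprara, and M. Sviridenko, *A new approximation method for set covering problems, with applications to multidimensional bin packing*, SIAM J. Comput., 39 (2009), pp. 1256–1278.

[5] M. Bougeret, G. Duvillié, and R. Giroudeau, *Approximability and exact resolution of the multidimensional binary vector assignment problem*, in Proc. ISCO, 2016.

[6] M. Bougeret, G. Duvillié, R. Giroudeau, and R. Watrigant, *Multidimensional binary vector assignment problem: standard, structural and above guarantee parameterizations*, Discrete Math. Theor. Comput. Sci., 19:4 (2017), #3.

[7] D. Conlon and W.T. Gowers, *Combinatorial theorems in sparse random sets*, Ann. of Math., 184 (2016), pp. 367–454.

[8] T. Dokka, M. Bougeret, V. Boudet, R. Giroudeau, and F.C.R. Spieksma, *Approximation algorithms for the wafer to wafer integration problem*, Lecture Notes in Comput. Sci. 7846, 2013, pp. 286–297.

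[9] T. Dokka, Y. Crama, and F.C.R. Spieksma, *Approximation algorithms for multi-dimensional vector assignment problems*, manuscript (whose numbering we follow). Journal version: *Multi-dimensional vector assignment problems*, Discrete Optim., 14 (2014), pp. 111–125.

[10] U. Feige, *A threshold of ln n for approximating set cover*, J. ACM, 45 (1998), pp. 634–652.

[11] A. Frieze and P. Melsted, *Maximum matchings in random bipartite graphs and the space utilization of cuckoo hashtables*, arXiv:0910.5535.

[12] OpenAI, *The Unique Games Theorem*, preprint, github.com/openai/math, 2026.

[13] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[14] S. Reda, L. Smith, and G. Smith, *Maximizing the functional yield of wafer-to-wafer integration*, IEEE Trans. VLSI Systems, 17 (2009), pp. 1357–1362.

[15] *Ruling out constant-factor approximations for hitting lines and point guarding*, preprint, arXiv:2612.45013.

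[17] L. Trevisan, *Non-approximability results for optimization problems on bounded degree instances*, in Proc. STOC, 2001, pp. 453–461.
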